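\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rk}{Remark}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\title{Multi-Normex Distributions with Tail Index in $(2,3]$.\\
Short Proofs of the Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kratz and Prokopenko approximate a sum of $n$ iid heavy-tailed random vectors
by a conditionally Gaussian vector plus either the largest summand
($d$-Normex) or its Fr\'echet approximation (MRV-Normex). We give short proofs
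of their two error bounds over convex sets, under their hypotheses: the law is
nondegenerate, its norm is absolutely continuous with a regularly varying tail
of index $\alpha\in(2,3]$, and, for MRV-Normex, the norm and the direction
satisfy second order conditions. The only substantial result used is the
classical multivariate Berry--Esseen inequality. The first bound follows from
it by Jensen's inequality. The second is obtained by replacing the
observations one at a time with max-stable vectors. This also gains a factor
$n^{1/\alpha-1/2}$ in the terms due to the Fr\'echet approximation.

\medskip\noindent
\emph{AMS classification}: 60F05; 60G70; 62G30; 41A25.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{\sc Motivation.}
For heavy-tailed summands with a finite variance and no third moment, the
central limit theorem converges slowly. One remedy is to set the largest
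summands aside and to apply the Gaussian approximation, conditionally, to the
others. Such a splitting appears in Cs\"org\H{o} et al.\ (1988). Kratz (2014)
developed it under the name Normex, and M\"uller (2019) obtained error rates on
the real line for Pareto-like densities.

Kratz and Prokopenko (2021), cited below as [KP],\footnote{Statement numbers
and comments on proofs refer to the preprint of July 2021. We have not compared
it with the journal version of 2023.} treat vectors in $\R^d$, ordered by their
norm. For a nondegenerate law whose norm is absolutely continuous and has tail
index $\alpha\in(2,3]$, their two main theorems bound the error over convex
sets by
\begin{align}
& L(n)\,n^{-\frac12+\frac{3-\alpha}{\alpha}}
&&\text{for $d$-Normex,}\label{KP1}\\
& L(n)\Bigl(n^{-\frac12+\frac{3-\alpha}{\alpha}}+n^{-\frac\rho\alpha}
  +n^{-\min(1,\frac\beta\alpha)}\Bigr)
&&\text{for MRV-Normex.}\label{KP2}
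\end{align}
Here $L$ is some slowly varying function. The bound \eqref{KP2} requires second
order conditions on the norm and on the direction, with exponents $\beta$ and
$\rho$.

The proof of \eqref{KP1} in [KP] uses the joint density of the order
statistics, a compactness argument for the truncated covariances, the
Berry--Esseen inequality and two applications of Karamata's theorem. The proof
of \eqref{KP2} is much heavier. It adapts the total variation rate of de Haan
and Resnick (1996) in the extreme value theorem to a new hypothesis, by means
of second order Potter bounds and the stability of second order regular
variation under inversion, composition and products. It then treats the
direction by a coupling. We know of no other proof of these multivariate
bounds.

\paragraph{\sc Goal of the study.}
We prove both theorems, under the hypotheses of [KP], keeping only the
Berry--Esseen inequality from this list. Two observations make this possible.

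First, \eqref{KP1} is a statement about moments. The conditional Berry--Esseen
bound involves a small power of the largest norm, and Jensen's inequality
controls the mean of that power in one line.

Second, the two multi-normex distributions are expectations of one and the same
function, evaluated at the largest vector of two different iid samples. Outside
a ball, which the largest vector leaves with high probability, this function
has Lipschitz constant $O(n^{-1/2}\log n)$. We pass from one sample to the
other by exchanging one vector at a time, and we bound each exchange by an
integration along rays. Norm and direction are handled together, and no limit
theorem for extremes is needed. The small Lipschitz constant also improves the
last two terms of \eqref{KP2} by the factor $n^{1/\alpha-1/2}$.

Several ingredients are borrowed. Conditioning on the maximum before applying
the Berry--Esseen inequality is the Normex scheme of Kratz (2014), M\"uller
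(2019) and [KP]. M\"uller also bounds the truncation level from below and uses
the smoothness of the Gaussian law in its parameters; for the extremes he
relies on a total variation bound of Reiss (1989). Exchanging one term at a
time is the method of Lindeberg (1922). Comparison with a max-stable sample is
familiar from Zolotarev's method of probability metrics; see Omey and Rachev
(1988) and de Haan and Rachev (1989). Wasserstein distances, which correspond
to Lipschitz test functions, are applied to extremes by Bobbia et al.\ (2021).
Our contribution is the reduction of \eqref{KP1} to moments and the use of the
exchange argument for \eqref{KP2}.

\paragraph{\sc Structure of the paper.}
Section~\ref{sec:frame} fixes the notation. Sections~\ref{sec:d}
and~\ref{sec:mrv} state and discuss the results for $d$-Normex and MRV-Normex,
and Section~\ref{sec:concl} sums up. Appendix~\ref{app:rv} translates regular
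variation into power bounds and back. Appendix~\ref{app:proofs} contains the
proofs.

\section{Framework}\label{sec:frame}

\subsection{Setting and notation}

\paragraph{\sc Notation.}
Fix a norm $\|\cdot\|$ on $\R^d$, with unit sphere $\mathcal S$. We write
$|\cdot|$ for the Euclidean norm of a vector or matrix, $\preceq$ for the usual
order on symmetric matrices, $\cC$ for the class of convex Borel sets, and
$\Phi_{m,\Gamma}$ for the Gaussian law with mean $m$ and covariance $\Gamma$.

Let $X,X_1,X_2,\dots$ be iid in $\R^d$ and $S_n=X_1+\dots+X_n$. Put $R=\|X\|$
and $W=X/R$. Let $F$ be the distribution function of $R$, and $\bar F=1-F$. Our
basic assumption is
\begin{itemize}
\item[$(N)$] $F$ is continuous, $\E R^2<\infty$, and the covariance matrix
$\Sigma$ of $X$ is nonsingular.
\end{itemize}
The norms of the $X_i$ are then almost surely distinct. Let $X_{(n)}$ be the
vector of largest norm among $X_1,\dots,X_n$, and $M_n=\|X_{(n)}\|$.

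Let $P_y$ be the law of $X$ given $R\le y$, with mean $\mu(y)$ and covariance
$\Sigma(y)$; if $F(y)=0$, set $P_y=\delta_0$. For $n\ge2$ and a Borel set $B$,
define
\begin{equation}\label{h}
h_B(x)=\Phi_{(n-1)\mu(\|x\|),\,(n-1)\Sigma(\|x\|)}(B-x)\in[0,1],
\qquad x\in\R^d .
\end{equation}
The constants $C,c>0$ may change from line to line. They depend only on the law
of $X$, the norm and, in Section~\ref{sec:mrv}, the exponent $\gamma$.

\paragraph{\sc Berry--Esseen inequality.}
We use the classical third moment form; see Bentkus (2003), or Rai\v{c} (2019,
Theorem 1.1).

\begin{prop}\label{BE}
Let $Y_1,\dots,Y_k$ be iid in $\R^d$, with mean $m$ and nonsingular covariance
$\Gamma$. Then, with $c_d$ depending only on $d$,
\[
\sup_{B\in\cC}\bigl|\P(Y_1+\dots+Y_k\in B)-\Phi_{km,k\Gamma}(B)\bigr|
\le c_d\,k^{-1/2}\,\E\bigl|\Gamma^{-1/2}(Y_1-m)\bigr|^3 .
\]
\end{prop}

\subsection{Preliminary facts on truncation}

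The following elementary lemma takes the place of Lemmas 2.1, 2.2 and B.1 of
[KP]. It is proved in Appendix~\ref{pf:trunc}.

\begin{lem}\label{trunc}
Assume $(N)$.
\begin{itemize}
\item[(a)] For every Borel set $B$,
$\;\P(S_n\in B)=\E\bigl[P_{M_n}^{*(n-1)}(B-X_{(n)})\bigr]$, where $*$ denotes
convolution.
\item[(b)] There is $y_0$ such that $\frac12\le F(y_0)<1$ and
$\frac12\Sigma\preceq\Sigma(y)\preceq2\Sigma$ for all $y\ge y_0$.
\end{itemize}
\end{lem}

\section{Keeping the exact maximum: $d$-Normex}\label{sec:d}

\subsection{Definition}

In the notation \eqref{h}, Definition 3.1 of [KP] reads as follows.

\begin{defi}
The \emph{$d$-Normex distribution} is $G_n(B)=\E\,h_B(X_{(n)})$.
\end{defi}

\subsection{Rate of convergence}

\begin{theo}\label{th1}
Assume $(N)$, and let $\Delta_n=\sup_{B\in\cC}|\P(S_n\in B)-G_n(B)|$.
\begin{itemize}
\item[(i)] For all $n\ge2$ and all $p\in[2,3]$ with $\E R^p<\infty$,
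\[
\Delta_n\le C\,(\E R^p)^{3/p}\,n^{-\frac12+\frac{3-p}{p}} .
\]
\item[(ii)] If $\bar F\in\RV_{-\alpha}$ with $\alpha\in(2,3]$, there is a
slowly varying $L$ such that
\[
\Delta_n\le L(n)\,n^{-\frac12+\frac{3-\alpha}{\alpha}} .
\]
\end{itemize}
\end{theo}

The proof, in Appendix~\ref{pf:th1}, rests on two inequalities:
$R^3\le y^{3-p}R^p$ when $R\le y$, and $M_n^p\le\sum_{i\le n}\|X_i\|^p$.

\begin{rk}~
\begin{itemize}
\item[(i)] Part (ii) contains Theorem 3.1 of [KP]. There, $(C1)$ asks that no
$P_y$, $y>0$, be carried by an affine hyperplane, and $(C2)$ asks that $F$ be
absolutely continuous with $\bar F\in\RV_{-\alpha}$. For $\alpha>2$ these
conditions imply $(N)$.
\item[(ii)] As in [KP], the theorem does not specify $L$, and we have not tried
to make it as small as possible. If $\bar F(y)=O(y^{-\alpha})$, then
$\E R^p\le C/(\alpha-p)$ for $2\le p<\alpha$, and the choice
$p=\alpha-1/\log n$ for large $n$ gives $L(n)=C(\log n)^{3/\alpha}$.
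\end{itemize}
\end{rk}

\section{Replacing the maximum: MRV-Normex}\label{sec:mrv}

\subsection{Definition and discussion of the assumptions}

Let $\Theta$ be a random vector in $\mathcal S$. Below, $D$ ranges over the
Borel subsets of $\mathcal S$ and $y\to\infty$. Besides $(C1)$, Theorem 4.1 of
[KP] assumes:
\begin{itemize}
\item[$(M_{\|\cdot\|})$] $R$ has a density $f\in2\RV_{-\alpha-1,-\beta}$, with
$\beta>0$ (see Appendix~\ref{app:rv});
\item[$(M_\Theta)$] $\sup_D|\P(W\in D\mid R>y)-\P(\Theta\in D)|\sim A(y)$,
where $|A|\in\RV_{-\rho}$ and $\rho>0$.
\end{itemize}
We only need the following upper bounds, in which $\kappa>0$ is a constant:
\begin{itemize}
\item[$(T_\gamma)$] $R$ has a density $f(y)=O(y^{-\alpha-1})$, and
\[
\sup_D\bigl|\P(R>y,\,W\in D)-\kappa y^{-\alpha}\,\P(\Theta\in D)\bigr|
=O(y^{-\alpha-\gamma}).
\]
\end{itemize}

\begin{lem}\label{hyp}
Conditions $(M_{\|\cdot\|})$ and $(M_\Theta)$ imply $(T_\gamma)$ whenever
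$0<\gamma<\min(\beta,\rho)$, with $\kappa=\lim_{y\to\infty}y^\alpha\bar F(y)$.
\end{lem}

The next definition is that of [KP], with the same normalization
$a_n=(\kappa n)^{1/\alpha}$, $b_n=0$.

\begin{defi}
Let $H_n$ be independent of $\Theta$, with
$\P(H_n\le y)=\exp(-\kappa ny^{-\alpha})$ for $y>0$. The \emph{MRV-Normex
distribution} is $GM_n(B)=\E\,h_B(H_n\Theta)$.
\end{defi}

\subsection{Rate of convergence}

\begin{theo}\label{th2}
Assume $(N)$.
\begin{itemize}
\item[(i)] If $(T_\gamma)$ holds with $\alpha>2$ and $0<\gamma\le\alpha$, then
for all $n\ge2$,
\[
\sup_{B\ \mathrm{Borel}}|G_n(B)-GM_n(B)|
\le C\,n^{-\frac12+\frac{1-\gamma}{\alpha}}(\log n)^3 .
\]
\item[(ii)] If $(M_{\|\cdot\|})$ and $(M_\Theta)$ hold with $\alpha\in(2,3]$,
there is a slowly varying $L$ such that
\begin{multline*}
\sup_{B\in\cC}|\P(S_n\in B)-GM_n(B)|\\
\le L(n)\Bigl(n^{-\frac12+\frac{3-\alpha}{\alpha}}
+n^{\frac1\alpha-\frac12}
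\bigl(n^{-\frac\rho\alpha}+n^{-\min(1,\frac\beta\alpha)}\bigr)\Bigr).
\end{multline*}
\end{itemize}
\end{theo}

The lemma and the theorem are proved in Appendix~\ref{pf:th2}. The starting
point is that $H_n\Theta$ has exactly the law of the largest of $n$ independent
copies of $H_1\Theta$, while $(T_\gamma)$ compares one such copy with $X$.

\begin{rk}~
\begin{itemize}
\item[(i)] Since $\alpha>2$, we have $n^{1/\alpha-1/2}\le1$. Hence part (ii)
implies \eqref{KP2}, which is Theorem 4.1 of [KP].
\item[(ii)] The bound in part (ii) reduces to the $d$-Normex bound as soon as
$\min(\beta,\rho)\ge\alpha-2$. For \eqref{KP2} this requires
$\min(\beta,\rho)\ge\frac32(\alpha-2)$.
\item[(iii)] The theorem remains true if $(M_\Theta)$ is imposed conditionally
on $R=y$ instead of $R>y$. Averaging over the values of $R$ above $y$ then gives
the same bound $O(y^{-\gamma})$ in the proof of Lemma~\ref{hyp}.
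\end{itemize}
\end{rk}

\subsection{Examples}

In both examples $\alpha\in(2,3]$. Neither is used in the proofs.

\subsubsection{Multivariate Pareto--Lomax distribution}

Take the $L^1$ norm and a density proportional to $(1+\|x\|)^{-\alpha-d}$ on
the positive orthant, as in [KP]. Then $W$ is independent of $R$, and $f(y)$ is
proportional to $y^{d-1}(1+y)^{-\alpha-d}$. So $(T_1)$ holds with $\Theta$
distributed as $W$, and $G_n$ and $GM_n$ differ by $O(n^{-1/2}(\log n)^3)$.
Thus MRV-Normex satisfies the bound \eqref{KP1} for every $\alpha\in(2,3]$. In
\eqref{KP2}, the term $n^{-1/\alpha}$ dominates when $\alpha>8/3$.

\subsubsection{A direction determined by the norm}

This example explains why we use the smoothness of $h_B$, and not only the
bound $0\le h_B\le1$. Let $d=1$ and $\bar F(y)=(1+y)^{-\alpha}$, so that
$U=\bar F(R)$ is uniform on $(0,1)$. In each interval
$(\frac1{k+1},\frac1k]$, $k\ge1$, mark a subinterval of relative length
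$\frac12+\frac1{4\sqrt k}$. Put $W=1$ if $U$ is marked and $W=-1$ otherwise,
and let $X=RW$. With $u=\bar F(y)$,
\[
\P(W=1\mid R>y)-\frac12
=\frac1u\sum_{k\ge1/u}\frac{1}{4\sqrt k\,k(k+1)}+O(u)\sim\frac{\sqrt u}{6}.
\]
Hence $(C1)$, $(M_{\|\cdot\|})$ and $(M_\Theta)$ hold, with $\beta=1$,
$\rho=\alpha/2$ and $\Theta$ uniform on $\{-1,1\}$. However, the sign of
$X_{(n)}$ is a function of its norm, while $\Theta$ is independent of $H_n$.
The total variation distance between $X_{(n)}$ and $H_n\Theta$ is therefore at
least $\frac12$ for every $n$.

The coupling estimate of [KP, Lemma B.2] also fails here. It would give
\[
\tfrac12\,\E\,|h_B(-M_n)-h_B(M_n)|\le L(n)\,n^{-1/2},\qquad B\in\cC .
\]
Take $B=(-\infty,b]$ with $b=(n-1)\E X$. Then $h_B(-y)-h_B(y)$ is the mass of
$(b-y,b+y]$ under a Gaussian law. For $y\ge n^{1/\alpha}$, this law has
variance of order $n$ and mean $b+O(ny^{1-\alpha})=b+O(n^{1/\alpha})$, so the
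mass is at least $c\,n^{1/\alpha-1/2}$. As $\P(M_n\ge n^{1/\alpha})\to1-1/e$,
the displayed bound cannot hold. Theorem~\ref{th2} shows that the theorem which
[KP] deduce from this estimate is nevertheless true as stated.

\section{Conclusion}\label{sec:concl}

For $\alpha\in(2,3]$ and under the hypotheses of [KP], both multi-normex rates
follow from the Berry--Esseen inequality by elementary steps. The $d$-Normex
rate depends on the tail only through the moments of order below $\alpha$. The
MRV-Normex rate needs in addition the upper bounds $(T_\gamma)$, and the
Gaussian component damps the error made in replacing the maximum. We do not
address the optimality of the exponents or the case of infinite variance.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}\small
\item Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on
dimension. \emph{J. Statist. Plann. Inference} 113, 385--402.
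\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1989). \emph{Regular
Variation}. Cambridge University Press.
\item Bobbia, B., Dombry, C. and Varron, D. (2021). The coupling method in
extreme value theory. \emph{Bernoulli} 27; arXiv:1912.03155.
\item Cs\"org\H{o}, S., Haeusler, E. and Mason, D. M. (1988). A probabilistic
approach to the asymptotic distribution of sums of independent, identically
distributed random variables. \emph{Adv. Appl. Math.} 9, 259--333.
\item de Haan, L. and Rachev, S. T. (1989). Estimates of the rate of
convergence for max-stable processes. \emph{Ann. Probab.} 17, 651--677.
\item de Haan, L. and Resnick, S. (1996). Second-order regular variation and
rates of convergence in extreme-value theory. \emph{Ann. Probab.} 24, 97--124.
\item Hua, L. and Joe, H. (2011). Second order regular variation and
conditional tail expectation of multiple risks. \emph{Insurance Math. Econom.}
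49, 537--546.
\item Kratz, M. (2014). Normex, a new method for evaluating the distribution of
aggregated heavy tailed risks. \emph{Extremes} 17, 661--691.
\item Kratz, M. and Prokopenko, E. (2021). Multi-Normex distributions for the
sum of random vectors. Rates of convergence. arXiv:2107.09409. Journal version:
\emph{Extremes} 26 (2023), 509--544.
\item Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in
der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.
\item M\"uller, U. K. (2019). Refining the central limit theorem approximation
via extreme value theory. \emph{Statist. Probab. Lett.} 155; arXiv:1802.00762.
\item Omey, E. and Rachev, S. T. (1988). On the rate of convergence in extreme
value theory. \emph{Theory Probab. Appl.} 33, 560--566.
\item Rai\v{c}, M. (2019). A multivariate Berry--Esseen theorem with explicit
constants. \emph{Bernoulli} 25; arXiv:1802.06475.
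\item Reiss, R.-D. (1989). \emph{Approximate Distributions of Order
Statistics}. Springer.
\end{list}

\appendix

\section{Regular variation and power bounds}\label{app:rv}

An eventually positive measurable function $g$ belongs to $\RV_a$ if
$g(xy)/g(y)\to x^a$ as $y\to\infty$, for each $x>0$. It is slowly varying if
$a=0$. We use the standard fact that $g\in\RV_a$ implies
$g(y)=O(y^{a+\varepsilon})$ for every $\varepsilon>0$ (Bingham et al., 1989,
Chapter 1). The following converse is of a classical type (see their
Section 2.3).

\begin{lem}\label{sv}
If $u_n=O(n^\varepsilon)$ for every $\varepsilon>0$, then $u_n\le L(n)$ for
some slowly varying $L$.
\end{lem}

\begin{proof}
Choose $C_\varepsilon\ge1$ with $u_n\le C_\varepsilon n^\varepsilon$ for all
$n$, and put $\ell(s)=\inf_{\varepsilon>0}(\log C_\varepsilon+\varepsilon s)$
for $s\ge0$. This function is nonnegative, nondecreasing, concave and $o(s)$.
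So $0\le\ell(s+a)-\ell(s)\le a\,\ell(s)/s\to0$ for each $a>0$. Take
$L(y)=e^{\ell(\log y)}$.
\end{proof}

The relation $f\in2\RV_{-\alpha-1,-\beta}$, with $\beta>0$, means that $f$ is
eventually positive and that, for some function $a$ with $|a|\in\RV_{-\beta}$,
\[
\lim_{y\to\infty}\frac{f(xy)/f(y)-x^{-\alpha-1}}{a(y)}
=x^{-\alpha-1}\,\frac{1-x^{-\beta}}{\beta},\qquad x>0 .
\]
All we need from it is that, for some $\kappa>0$ and every
$\gamma\in(0,\beta)$,
\begin{equation}\label{dens}
f(y)=\alpha\kappa\,y^{-\alpha-1}\bigl(1+O(y^{-\gamma})\bigr).
\end{equation}
This is well known (Hua and Joe, 2011, Lemma 3) and quickly checked. Put
$\lambda(y)=\log(y^{\alpha+1}f(y))$, so that
$\lambda(xy)-\lambda(y)=O(y^{-\gamma})$ for each fixed $x$. Taking $x=2$ and
summing a geometric series, we see that $\lim_j\lambda(2^jy)$ exists and equals
$\lambda(y)+O(y^{-\gamma})$. The limit does not depend on $y$, because
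$\lambda(2^jxy)-\lambda(2^jy)\to0$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{trunc}}\label{pf:trunc}

(a) There are no ties. By symmetry, $X_{(n)}$ therefore has law
$nF(\|x\|)^{n-1}\,\P(X\in dx)$. In the same way, conditioning on $X_n=x$,
\begin{align*}
\P(S_n\in B)&=n\,\P\Bigl(S_n\in B,\ \max_{i<n}\|X_i\|\le\|X_n\|\Bigr)\\
&=\int P_{\|x\|}^{*(n-1)}(B-x)\;nF(\|x\|)^{n-1}\,\P(X\in dx).
\end{align*}
(b) Since $\E R^2<\infty$, we have $\Sigma(y)\to\Sigma$ as $F(y)\to1$. The
matrix $\Sigma$ is positive definite, and the continuous function $F$ takes
every value in $(0,1)$. So it suffices to choose $F(y_0)<1$ close enough
to~$1$. \qed

\subsection{Proof of Theorem~\ref{th1}}\label{pf:th1}

Let $y\ge y_0$ and let $Y$ have law $P_y$. By Lemma~\ref{trunc}(b) and
$\|Y\|\le y$,
\[
\E\bigl|\Sigma(y)^{-1/2}(Y-\mu(y))\bigr|^3\le C\,\E\|Y\|^3
\le C\,y^{3-p}\,\E R^p .
\]
The class $\cC$ is invariant under translations. We may thus apply
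Proposition~\ref{BE} inside the expectation of Lemma~\ref{trunc}(a), on the
event $\{M_n\ge y_0\}$, and obtain
\[
\Delta_n\le F(y_0)^n+C\,n^{-1/2}\;\E R^p\;\E M_n^{3-p}.
\]
Since $0\le(3-p)/p\le1$ and $M_n^p\le\sum_{i\le n}\|X_i\|^p$, Jensen's
inequality gives
\[
\E M_n^{3-p}\le(\E M_n^p)^{(3-p)/p}\le(n\,\E R^p)^{(3-p)/p}.
\]
The term $F(y_0)^n\le Cn^{-1/2}$ is absorbed, as $(\E R^p)^{1/p}\ge\E R>0$.
This proves (i).

If $\bar F\in\RV_{-\alpha}$, then $\E R^p<\infty$ for all $p\in[2,\alpha)$.
Taking $p$ close to $\alpha$ in (i) shows that
$n^{\frac12-\frac{3-\alpha}\alpha}\Delta_n=O(n^\varepsilon)$ for every
$\varepsilon>0$. Lemma~\ref{sv} gives (ii). \qed

\subsection{Proofs of the results of Section~\ref{sec:mrv}}\label{pf:th2}

\begin{proof}[Proof of Lemma~\ref{hyp}]
Integrating \eqref{dens} gives
$\bar F(y)=\kappa y^{-\alpha}(1+O(y^{-\gamma}))$. By $(M_\Theta)$,
$\P(W\in D\mid R>y)=\P(\Theta\in D)+O(y^{-\gamma})$ uniformly in $D$. Multiply
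the two estimates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
(i) Fix a Borel set $B$, write $h=h_B$, and define $t$ by
\[
\kappa\,n\,t^{-\alpha}=3\log n .
\]
We may assume $n$ so large that $\max(1,y_0)\le t\le\sqrt n$, that
$n\bar F(t)\ge2\log n$, and that the bounds in $(T_\gamma)$ apply on
$[t,\infty)$.

\medskip\noindent
\emph{Step 1: $h$ is Lipschitz outside the ball of radius $t$.} We claim that
\begin{equation}\label{lip}
|h(x)-h(x')|\le K\|x-x'\|\quad\text{for }\|x\|,\|x'\|\ge t,
\qquad\text{with }K=Cn^{-1/2}\log n .
\end{equation}
For $t\le y\le y'$ and $k=0,1,2$, the bound on $f$ gives
$\E[R^k;\,y<R\le y']\le Ct^{k-\alpha-1}(y'-y)$. The first two moments of $P_y$
are the bounded functions $\E[X;R\le y]$ and $\E[XX^{\top};R\le y]$, divided by
$F(y)\ge\frac12$. Hence $\mu(\cdot)$ and $\Sigma(\cdot)$ are Lipschitz on
$[t,\infty)$, with constants $Ct^{-\alpha}$ and $Ct^{1-\alpha}$. By scaling,
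\[
h(x)=\Phi_{m(x),\,\Sigma(\|x\|)}\Bigl(\frac{B}{\sqrt{n-1}}\Bigr),
\qquad m(x)=\frac{x}{\sqrt{n-1}}+\sqrt{n-1}\;\mu(\|x\|).
\]
On the convex set of pairs $(m,\Gamma)$ with
$\frac12\Sigma\preceq\Gamma\preceq2\Sigma$, the Gaussian density at a point
$\xi$ has first derivatives in $(m,\Gamma)$ bounded by $Ce^{-c|\xi-m|^2}$.
Integrating in $\xi$, we see that $(m,\Gamma)\mapsto\Phi_{m,\Gamma}(B')$ is
Lipschitz on this set, uniformly over Borel sets $B'$. So \eqref{lip} holds
with the constant $C(n^{-1/2}+n^{1/2}t^{-\alpha}+t^{1-\alpha})$. As
$t\le\sqrt n$, this is at most $Cn^{-1/2}\log n$.

\medskip\noindent
\emph{Step 2: one exchange.} Let $X'=H_1\Theta$. We have
$\P(H_1>s)=\kappa s^{-\alpha}+O(s^{-2\alpha})$ and $\gamma\le\alpha$. So
$(T_\gamma)$ gives, for $s\ge t$ and every bounded Borel function $v$ on
$\mathcal S$,
\begin{equation}\label{tail}
\bigl|\E[v(W);R>s]-\E[v(\Theta);H_1>s]\bigr|
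\le C\,s^{-\alpha-\gamma}\sup|v| .
\end{equation}
Write $z\vee x$ for $x$ if $\|x\|>\|z\|$, and for $z$ otherwise. Fix $z$ with
$y=\|z\|\ge t$. For $r>0$ and $\theta\in\mathcal S$, integration along the ray
through $\theta$ gives
\[
h(z\vee r\theta)=h(z)+\bigl(h(y\theta)-h(z)\bigr)\one_{\{r>y\}}
+\int_y^\infty\partial_sh(s\theta)\,\one_{\{r>s\}}\,ds .
\]
Here $\partial_s$ is the upper right derivative, a Borel function of
$(s,\theta)$. By \eqref{lip}, $|h(y\theta)-h(z)|\le2Ky$ and
$|\partial_sh(s\theta)|\le K$. Take expectations with $(r,\theta)=(R,W)$ and
with $(r,\theta)=(H_1,\Theta)$, and subtract. Fubini's theorem applies since
$R$ and $H_1$ are integrable, and \eqref{tail} yields
\begin{equation}\label{swap}
\bigl|\E h(z\vee X)-\E h(z\vee X')\bigr|
\le CK\Bigl(y^{1-\alpha-\gamma}+\int_y^\infty s^{-\alpha-\gamma}\,ds\Bigr)
\le CK\,t^{1-\alpha-\gamma}.
\end{equation}

\medskip\noindent
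\emph{Step 3: $n$ exchanges.} Let $X_1',\dots,X_n'$ be independent copies of
$X'$, independent of the $X_i$. Fix a point $z_0$ of norm $t$, which serves to
keep the largest vector in the range of \eqref{lip}. For $0\le k\le n$, let
$V_k$ be the almost surely unique vector of largest norm among
\[
z_0,\ X_1,\dots,X_k,\ X_{k+1}',\dots,X_n' .
\]
For $k\ge1$ we have $V_k=U_k\vee X_k$ and $V_{k-1}=U_k\vee X_k'$, where $U_k$
is the largest of the vectors common to the two lists. It has norm at least $t$
and is independent of $(X_k,X_k')$. Apply \eqref{swap} given $U_k$, and sum
over $k$:
\[
|\E h(V_n)-\E h(V_0)|\le C\,nK\,t^{1-\alpha-\gamma}.
\]
Now $V_n=X_{(n)}$ outside an event of probability
$F(t)^n\le e^{-n\bar F(t)}\le n^{-2}$. Likewise, $V_0$ is the largest of the
$X_i'$ outside an event of probability $\P(H_1\le t)^n=n^{-3}$. That largest
vector has the law of $H_n\Theta$, because $\P(H_1\le y)^n=\P(H_n\le y)$ and
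the directions of the $X_i'$ are independent of their norms. Since $0\le h\le1$,
\[
|G_n(B)-GM_n(B)|\le2n^{-2}+C\,nK\,t^{1-\alpha-\gamma}
\le2n^{-2}+C\,n^{-\frac12+\frac{1-\gamma}{\alpha}}
(\log n)^{2+\frac{\gamma-1}{\alpha}} .
\]
As $\gamma\le\alpha$, this proves (i).

\medskip
(ii) By Lemma~\ref{hyp}, part (i) applies to every positive
$\gamma<\gamma_0:=\min(\alpha,\beta,\rho)$. Lemma~\ref{sv} then gives a slowly
varying $L$ such that
\[
\sup_B|G_n(B)-GM_n(B)|\le L(n)\,n^{\frac1\alpha-\frac12}\,n^{-\gamma_0/\alpha},
\qquad\text{and}\qquad
n^{-\gamma_0/\alpha}\le n^{-\frac\rho\alpha}+n^{-\min(1,\frac\beta\alpha)} .
\]
Since $\bar F(y)\sim\kappa y^{-\alpha}$, Theorem~\ref{th1}(ii) applies. Add the
two bounds; the sum of two slowly varying functions is slowly varying.
\end{proof}

\end{document}
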